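# Two-level Nyström–Schur Preconditioning Halves the Cost of Small Isolated Eigenvalues, and This Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of building a two-level preconditioner is usually justified by parallelism or by reuse over many right-hand sides. We ask whether it can be recovered on a single right-hand side when every matrix–vector product is counted. We consider symmetric positive definite matrices with $k$ eigenvalues that may be as small as $\delta$ and the rest in $[a,1]$. To leading order, conjugate gradients needs $g^{-1}(k\log(1/\delta)+\log(1/\varepsilon))$ products to reach tolerance $\varepsilon$, where $g=\log\frac{1+\sqrt a}{1-\sqrt a}$. No deterministic algorithm does better. We prove that the Nyström–Schur method of Al Daas, Rees and Scott, including its set-up, needs only $g^{-1}(\frac k2\log(1/\delta)+\log(1/\varepsilon))$ products when the dimension is $\delta^{-o(1)}$. We also prove that no adaptive randomized algorithm improves on either coefficient.

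## 1. Introduction

The conjugate gradient (CG) method is the standard iterative solver for a symmetric positive definite (SPD) system
$$Sx=b. \tag{1.1}$$
A few eigenvalues near the origin can delay its convergence considerably [2]. Two-level preconditioners remove the delay with a low rank correction, but computing the correction itself takes products with $S$.

Al Daas, Rees and Scott [1] examine this trade-off when $S$ is a scaled Schur complement. In their experiments, a correction computed by the Lanczos method never recovers its cost. For one problem, the one-level method takes 174 iterations, while set-up and solve together take $50+131$, $60+121$ or $82+100$, depending on the Lanczos tolerance [1, section 3.1]. They propose the Nyström–Schur preconditioner, which is built by running block CG on $k$ random right-hand sides. It gives much smaller totals, but these count each block step as one iteration. For the problem s3rmt3m3 with $k=20$, the reported total is $37+98$, against 441 for the one-level method. The number of products is $20\cdot37+98=838$.

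This raises a question. Is the advantage of the block construction only that its products can be done simultaneously, or can it solve one system with fewer products than CG?

We show that it can, by a factor that tends to two, and that two is the limit. The reason for the gain is simple. CG must produce a polynomial that changes by a constant over a distance $\delta$, whereas a deflation vector only has to be accurate to about $\sqrt\delta$ (compare [10]). Most of our work goes into showing that no other strategy gains more.

Earlier lower bounds show that CG is hard to beat. Chou [6] and Nemirovsky [12] prove the optimality of Krylov information among deterministic algorithms. For randomized algorithms, Braverman et al. [4] use Wishart matrices to obtain a bound of order $\sqrt\kappa$, up to logarithms, where $\kappa$ is the condition number. Dereziński, Epperly and Meyer [8] improve this to $(\frac14-o(1))\sqrt\kappa\log(1/\varepsilon)$. They also treat $k$ *large* outlying singular values, up to a constant factor. Simchowitz, El Alaoui and Recht [16] determine the order of the cost of finding $k$ eigenvectors.

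On the algorithmic side, randomized preconditioners for large outlying eigenvalues are analysed in [3, 9]. Chen et al. [5] show that augmented block CG outperforms such preconditioners in passes over the matrix, though not necessarily in products. We are not aware of an earlier sharp bound for small outliers, or of a class of SPD systems on which randomization was shown to lower the leading constant.

Our main contributions are:

- a proof that the Nyström–Schur method, with inexact inner solves, pays half as much as CG for each small eigenvalue (Theorem 4.2);
- a matching lower bound for all adaptive randomized algorithms (Theorem 5.4);
- a proof that deterministic algorithms gain nothing over CG, and that a Lanczos set-up can halve the price of at most one eigenvalue (Theorem 3.2 and Proposition 3.3).

Section 2 gives the background. Section 3 treats deterministic and single-vector methods, section 4 the Nyström–Schur method, and section 5 the randomized lower bound. Section 6 concludes.

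**Cost model.** Let $k\ge1$, $0<\delta<a\le\frac12$ and $0<\varepsilon\le\frac12$. Let $\mathcal C$ be the class of symmetric $n\times n$ matrices whose eigenvalues satisfy
$$\delta\le\lambda_1\le\dots\le\lambda_n\le1,\qquad \lambda_{k+1}\ge a .$$
An algorithm knows these parameters and $b$. It accesses $S\in\mathcal C$ only through products $v\mapsto Sv$, chosen adaptively by measurable rules, in exact arithmetic. It *succeeds* if its output satisfies
$$\|x-x_\star\|_S\le\varepsilon\|x_\star\|_S,\qquad x_\star=S^{-1}b .$$
Let $m_{\rm det}$ be the least number of products with which a deterministic algorithm succeeds on every input. Let $m_{\rm rand}$ be the least number with which a randomized algorithm succeeds with probability at least $2/3$ on every input. Put
$$g=\log\frac{1+\sqrt a}{1-\sqrt a}\in[2\sqrt a,2],\qquad \omega=\max\{k,\ 1/a,\ \log(1/\delta),\ \log(1/\varepsilon)\}.$$
We assume throughout that $n\ge\omega^{C_0}$ and $\delta\le\omega^{-C_0}$, for a sufficiently large absolute constant $C_0$. Our results combine to give
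$$
\begin{aligned}
g\,m_{\rm det}&=k\log\frac1\delta+\log\frac1\varepsilon+O(k\log\omega),\\
g\,m_{\rm rand}&=\frac k2\log\frac1\delta+\log\frac1\varepsilon+O(k\log n),
\end{aligned}\tag{1.2}
$$
with absolute implied constants. In particular, $m_{\rm det}/m_{\rm rand}\to2$ as $\delta\to0$ if $k,a,\varepsilon$ are fixed and $n=\delta^{-o(1)}$.

**Notation.** $C$ denotes an absolute constant that may change from line to line. The semidefinite order is $\preceq$, the pseudo-inverse is $\dagger$, and $\|\cdot\|$ is the 2-norm. The space $\mathcal K_d(S,G)$ is spanned by the columns of $G,SG,\dots,S^{d-1}G$. A Gaussian matrix has independent $N(0,1)$ entries.

## 2. Background

### 2.1. CG with isolated eigenvalues

Let $\phi_d$ be the Chebyshev polynomial of degree $d$ for $[a,1]$, normalized so that $\max_{[a,1]}|\phi_d|=1$ and $\phi_d(0)=\cosh(gd)$. Its zeros lie in $(a,1)$, so
$$\phi_d(\lambda)\ge\max\{1,\ \phi_d(0)(1-d\lambda/a)\},\qquad 0\le\lambda\le a. \tag{2.1}$$

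Suppose the preconditioned matrix has its spectrum in $[\mu,1]$, with at most $k$ eigenvalues $\lambda_i$ below $a$. Taking a multiple of $\phi_{j-k}(\lambda)\prod_i(1-\lambda/\lambda_i)$ as residual polynomial gives the classical bound [2] for preconditioned CG (PCG) started from zero:
$$\|x_j-x_\star\|_S\le2\mu^{-k}e^{-g(j-k)}\|x_\star\|_S,\qquad j\ge k. \tag{2.2}$$

### 2.2. The Nyström–Schur preconditioner

Consider an SPD matrix with diagonal blocks $A_I=R_I^\top R_I$ and $A_\Gamma=R_\Gamma^\top R_\Gamma$ and off-diagonal block $A_{I\Gamma}$. Put $K=R_I^{-\top}A_{I\Gamma}R_\Gamma^{-1}$ and $H=K^\top K$. The two scaled Schur complements are
$$S=I-H,\qquad S_I=I-KK^\top ,$$
and they satisfy
$$S_IK=KS,\qquad S^{-1}=I+K^\top S_I^{-1}K .$$
Every $S\in\mathcal C$ arises in this way, with $K=(I-S)^{1/2}$. CG for (1.1) is the one-level method of [1].

In these variables, the variant $\mathcal M_1$ of [1] is as follows. We use no oversampling, power iteration or truncation.

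1. Draw a Gaussian matrix $G\in\mathbb R^{n\times k}$.
2. Apply $d$ steps of block CG [13] to $S_IX=KG$. Thus $X$ is the Galerkin approximation from $\mathcal Z=K\mathcal K_d(S,G)$.
3. Set $Y=K^\top X$ and $\mathcal P=I+Y(G^\top Y)^\dagger Y^\top$.
4. Solve (1.1) by PCG with the preconditioner $\mathcal P$.

Steps 1–3 need only $kd$ products with $S$. Indeed, let $V$ be a basis of $\mathcal K_d(S,G)$ and write $X=KVW$. The Galerkin equations are $V^\top(H-H^2)VW=V^\top HG$, and $Y=HVW$. All of this is determined by $V$ and $HV$.

### 2.3. Gaussian matrices

We use three standard facts.

**(F1)** The singular values of an $N\times n$ Gaussian matrix, $N\ge n$, lie within $\sqrt n+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ [7].

**(F2)** A $k\times k$ Gaussian matrix $G$ satisfies $\mathbb P(\|G^{-1}\|\ge s)\le2.35\sqrt k/s$ [15]. Deleting rows, or deleting columns, does not increase the norm of the pseudo-inverse.

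**(F3)** Let $\mathcal W_n(p)$ be the law of $W=\Xi^\top\Xi$, where $\Xi$ is $p\times n$ Gaussian. For a unit vector $v$, the pivot $\alpha=v^\top Wv$ has law $\chi^2_p$. Given $\alpha$, the component of $Wv$ orthogonal to $v$ is $N(0,\alpha I)$. The Schur complement $W-Wvv^\top W/\alpha$ is independent of $Wv$ and has law $\mathcal W_{n-1}(p-1)$ on $v^\perp$. If $p\ge n$, then $W$ has density proportional to $(\det W)^{(p-n-1)/2}e^{-\operatorname{tr}W/2}$, and $\det W$ is a product of independent variables $\chi^2_p,\dots,\chi^2_{p-n+1}$ [11].

As in [4], the elimination step in (F3) can be iterated with adaptively chosen vectors.

## 3. Analysis of deterministic and single-vector methods

### 3.1. A polynomial inequality

Given $m\ge1$ and $\beta\ge1$, put $h=(64\beta k)^2$ and suppose $k^2h\delta<a$. Define the *small nodes*
$$\lambda_1=\delta,\qquad \lambda_{j+1}=j^2h\delta\quad(1\le j<k).$$
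The *large nodes* are the $m+1$ points of $[a,1]$ where $|\phi_m|=1$.

**Lemma 3.1.** *Let $p$ have degree at most $m$, with $p(0)=1$. Suppose that $|p(\lambda_1)|\le\frac34$, that $|p(\lambda_j)|\le\beta\sqrt{\lambda_j/\delta}$ for $2\le j\le k$, and that $|p|\le\zeta$ at the large nodes. Then*
$$\zeta e^{gm}\,(mk^2h\delta/a)^k\ge\tfrac18 .$$

*Proof.* The Lagrange polynomials for the small nodes satisfy
$$\ell_1(0)=\prod_{j<k}\Big(1-\frac1{j^2h}\Big)^{-1}\le\frac{13}{12},\qquad
|\ell_{j+1}(0)|=\frac1{j^2h-1}\cdot\frac{2\,((k-1)!)^2}{(k-1-j)!\,(k-1+j)!}\le\frac4{j^2h}.$$
The interpolant of $p$ at these nodes is therefore at most $\frac{13}{16}+4\beta k/\sqrt h=\frac78$ at the origin. By the interpolation error formula, there is $\xi\in[0,a)$ with
$$\tfrac18\le\frac{|p^{(k)}(\xi)|}{k!}\prod_{j\le k}\lambda_j .$$

Now interpolate $p$ at the large nodes. The $k$th derivatives at $\xi$ of the corresponding Lagrange polynomials alternate in sign, as do the values of $\phi_m$ at these nodes. Hence $|p^{(k)}(\xi)|\le\zeta|\phi_m^{(k)}(\xi)|$; see [14]. The zeros of $\phi_m$ exceed $a$, so $|\phi_m^{(k)}(\xi)|/k!\le(m/a)^k\phi_m(0)$. Finally, $\phi_m(0)\le e^{gm}$. ∎

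### 3.2. Deterministic algorithms

**Theorem 3.2.** *We have*
$$\big|g\,m_{\rm det}-k\log(1/\delta)-\log(1/\varepsilon)\big|\le Ck\log\omega ,$$
*and CG attains the upper bound.*

*Proof.* The upper bound is (2.2) with $\mu=\delta$. For the lower bound we use a resisting oracle, as in [12]. Suppose an algorithm uses $m-1$ products. We may assume $m\le\omega^3$, since the bound is trivial otherwise.

Take $\beta=\sqrt{k+m}$. Let $J$ be a tridiagonal Jacobi matrix whose eigenvalues are the $k+m+1$ nodes. Choose its spectral weights so that the node $\delta$ contributes the fraction $\frac34$ of $e_1^\top J^{-1}e_1$, and each other node the fraction $1/(4\beta^2)$.

We construct $S=I+Q(J-I)Q^\top\in\mathcal C$, where $Q$ has orthonormal columns $q_1=b,q_2,\dots$. When the $i$th query arrives, choose $q_{i+1}$ orthogonal to $q_1,\dots,q_i$ and to all queries so far. Later columns will also be orthogonal to this query, so the response is determined by $q_1,\dots,q_{i+1}$. At the end, choose the remaining columns to be orthogonal to the output $x$ as well. This is possible because $n\ge k+2m+1$.

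Then $Q^\top x\in\mathcal K_m(J,e_1)$, and $\|x-x_\star\|_S\ge\|Q^\top x-J^{-1}e_1\|_J$. Success therefore gives a residual polynomial satisfying the hypotheses of Lemma 3.1 with $\zeta=2\varepsilon\beta$. Taking logarithms completes the proof. ∎

### 3.3. Use of the Lanczos method

Suppose a correction is computed from $m_1$ Lanczos products with starting vector $v$, with or without restarts. Up to scaling, the preconditioner then satisfies
$$\operatorname{range}(\mathcal P-I)\subseteq\mathcal K_{m_1+1}(S,v). \tag{3.1}$$

**Proposition 3.3.** *Suppose also that $n\le\delta^{-1/2}$, and let $m\ge1$ satisfy*
$$gm\le(k-\tfrac12)\log(1/\delta)+\log(1/\varepsilon)-Ck\log\omega .$$
*There is $S\in\mathcal C$ such that, for Gaussian $v$, the following hold with probability at least $0.9$.*

1. *CG does not succeed in $m$ steps for $b=v$.*
2. *If $m_1+m_2\le m$, no preconditioner satisfying (3.1) makes PCG succeed in $m_2$ steps for every $b$.*

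*Proof.* Take $\beta=10^4(k+m)$. Let $S$ be diagonal, with the nodes as its first entries and all other entries equal to one. With probability at least $0.9$:

- $\frac1{20}\le|v_1|\le4$;
- $|v_j|\ge5/\beta$ at every node;
- $\sum_{j\ge2}v_j^2/S_{jj}\le10^{-3}/\delta$.

The last statement follows from Markov's inequality, since the mean is at most $k/(h\delta)+n/a$.

On this event, $\|S^{-1}v\|_S^2\le1.4\,v_1^2/\delta\le25/\delta$. A successful vector in $\mathcal K_m(S,v)$ for $b=v$ would give a polynomial as in Lemma 3.1 with $\zeta=\varepsilon\beta\delta^{-1/2}$. This contradicts the bound on $m$, and proves the first assertion. The second follows because, for $b=v$, the PCG iterate lies in $\mathcal K_{m_1+m_2}(S,v)$. ∎

## 4. Cost of the Nyström–Schur preconditioner

We show that $\frac1{2g}\log(1/\delta)$ block steps raise every small eigenvalue to a level that is polynomial in $1/n$. The inner system does not have to be solved accurately.

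Let the columns of $U$ be orthonormal eigenvectors for the eigenvalues of $S$ below $a$. If there are none, then $\mathcal PS$ has its spectrum in $[a,1]$ by the first part of the proof below. Otherwise, suppose $U^\top G$ has full row rank and put $\tau=\|G\|\,\|(U^\top G)^\dagger\|\ge1$.

**Lemma 4.1.** *If $d\ge1+\frac1{2g}\log(1/\delta)$, then*
$$\lambda_j(S)\le\lambda_j(\mathcal PS)\le1\quad\text{for all }j,\qquad \lambda_1(\mathcal PS)\ge\frac{a^2}{1200\,d\,\tau^4}.$$

*Proof.* For a subspace $\mathcal Y$, define the seminorm
$$|f|_{\mathcal Y}=\max\{f^\top x: x\in\mathcal Y,\ \|x\|_{S_I}\le1\}\le\|f\|_{S_I^{-1}} .$$
Let $\mathcal X=\operatorname{range}X$. The Galerkin condition gives $G^\top Y=X^\top S_IX$, so
$$y^\top\mathcal Py=\|y\|^2+|Ky|_{\mathcal X}^2\le y^\top S^{-1}y. \tag{4.1}$$
Thus $I\preceq\mathcal P\preceq S^{-1}$, which proves the first assertion.

Let $q=\phi_{d-1}$. We claim that
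$$\lambda\,q(\lambda)^2\ge a/(8d),\qquad\delta\le\lambda\le a. \tag{4.2}$$
For $\lambda\ge a/(2d)$ this follows from $q\ge1$. For smaller $\lambda$, (2.1) gives $q(\lambda)\ge q(0)/2\ge\delta^{-1/2}/4$.

Write $y=y_1+y_2$ with $y_1=UU^\top y$, and put $s^2=y_1^\top S^{-1}y_1$. With $\Lambda=U^\top SU$, define
$$z=q(S)\,G\,(U^\top G)^\dagger q(\Lambda)^{-1}\Lambda^{-1}U^\top y\ \in\ \mathcal K_d(S,G).$$
Then $z=S^{-1}y_1+z_2$, where $z_2\perp U$. By (4.2), $\|z_2\|^2\le8d\tau^2s^2/a$. Hence
$$(Ky_1)^\top Kz=y_1^\top HS^{-1}y_1\ge s^2/2,\qquad\|Kz\|_{S_I}^2=z^\top HSz\le16\,d\tau^2s^2/a .$$
It follows that
$$s\le8\tau\sqrt{d/a}\;|Ky_1|_{\mathcal Z}. \tag{4.3}$$

It remains to pass from $\mathcal Z$ to $\mathcal X$. Put $c=(U^\top G)^\dagger U^\top y$. Then $Gc=y_1+w$, with $w\perp U$ and $\|w\|\le\tau\|y\|$. The vector $Xc$ is the Galerkin approximation from $\mathcal Z$ for the right-hand side $KGc$, so $|KGc|_{\mathcal X}=|KGc|_{\mathcal Z}$. Also $\|Ku\|_{S_I^{-1}}\le\|u\|/\sqrt a$ for every $u\perp U$. Two applications of the triangle inequality give
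$$|Ky_1|_{\mathcal Z}\le|Ky|_{\mathcal X}+3\tau\|y\|/\sqrt a .$$
With (4.1) and (4.3), this yields $s^2\le1152\,d\tau^4a^{-2}\,y^\top\mathcal Py$. Finally, $y^\top S^{-1}y\le s^2+\|y\|^2/a$. ∎

**Theorem 4.2.** *Let $S\in\mathcal C$ and $d=1+\lceil\frac1{2g}\log(1/\delta)\rceil$. With probability at least $0.9$, the Nyström–Schur method succeeds for every $b$ with a total of $m$ products, where*
$$gm\le\frac k2\log\frac1\delta+\log\frac1\varepsilon+Ck\log n .$$

*Proof.* By (F1) and (F2), $\tau\le C\sqrt{nk}$ with probability at least $0.9$. By Lemma 4.1, $\mathcal PS$ then has at most $k$ eigenvalues below $a$, and none below $n^{-C}$. By (2.2), PCG takes at most $g^{-1}(\log(1/\varepsilon)+Ck\log n)$ steps. The set-up takes $kd$ products. ∎

The variant $\mathcal M_2$ of [1] avoids the Cholesky factor of $A_\Gamma$. It corresponds to replacing $G$ by $R_\Gamma G$, which multiplies the bound on $\tau$ by $\kappa(A_\Gamma)^{1/2}$. Theorem 4.2 therefore holds for $\mathcal M_2$ with $n\kappa(A_\Gamma)$ in place of $n$.

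## 5. A lower bound for all randomized algorithms

We use a matrix $B=B_0+E\Delta E^\top$, in which $B_0$ has a null space of dimension $k$ and $\Delta$ is a tiny $k\times k$ Schur complement. Progress is measured by a $k\times k$ determinant, an idea also used in [16].

We first show that this determinant grows by a factor of at most about $e^{2g}$ per product. We then show that the error cannot be halved until the determinant has reached about $\delta^{-k}$.

By padding with an identity block, it suffices to treat $n=\lceil\omega^6\rceil$. We may assume that the number of products satisfies $m\le\omega^3$ and that the queries $V_i=[v_1,\dots,v_i]$ are orthonormal. At the price of one extra product, we may also assume that the output lies in $\operatorname{range}V_m$.

### 5.1. A singular Wishart matrix

Put
$$N=\lceil e^{2g}(\sqrt n+4)^2\rceil,\qquad\mu_\pm=\big(\sqrt N\pm(\sqrt n+4)\big)^2,\qquad\nu=N-n+k .$$
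Then $\mu_-\ge\max\{1,a\mu_+\}$.

Let $E$ consist of the first $k$ columns of $I_n$. Let $\Xi=[\Xi_1,\Xi_2]$ be $N\times n$ Gaussian, where $\Xi_1$ has $k$ columns, and let $\Pi$ be the orthogonal projector onto $\operatorname{range}\Xi_2$. Define
$$B_0=\Xi^\top\Pi\,\Xi=\begin{pmatrix}B_{21}^\top B_{22}^{-1}B_{21}&B_{21}^\top\\ B_{21}&B_{22}\end{pmatrix},\qquad B_{22}=\Xi_2^\top\Xi_2,\quad B_{21}=\Xi_2^\top\Xi_1 .$$
Denote its law by $\mathcal L_{n,N}(E)$. For any other matrix $E$ of rank $k$, define this law by rotation; it depends only on the range of $E$.

For queries $V_i$, set
$$
\begin{aligned}
T_i&=V_i^\top B_0V_i, & D_i&=B_0-B_0V_iT_i^{-1}V_i^\top B_0,\\
\Theta_i&=E^\top V_iT_i^{-1}V_i^\top E, & R_i&=E-B_0V_iT_i^{-1}V_i^\top E ,
\end{aligned}
$$
and let $\Phi_i=R_i^\top R_i$. With the pivots $\alpha_i=v_i^\top D_{i-1}v_i$, block elimination gives $\det T_i=\prod_{j\le i}\alpha_j$ and
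$$\Theta_i=\Theta_{i-1}+R_{i-1}^\top v_iv_i^\top R_{i-1}/\alpha_i. \tag{5.1}$$

If $B_0$ is replaced by $B_0+E\Delta'E^\top$ with $\Delta'\succeq0$, the Woodbury identity shows that, with $J=(I+\Delta'\Theta)^{-1}$,
$$\det T\mapsto\frac{\det T}{\det J},\qquad\Theta\mapsto\Theta J,\qquad R\mapsto RJ,\qquad D\mapsto D+RJ\Delta'R^\top. \tag{5.2}$$
Here $0\preceq\Theta J\preceq\Theta$ and $0\preceq J\Delta'\preceq\Delta'$.

By symmetry, the $i$th response has only $n-i+1$ new components. Densities below are with respect to Lebesgue measure on these components.

**Lemma 5.1.** *Let a deterministic algorithm query $B_0$.*

1. *Given the first $i$ responses, $D_i$ has law $\mathcal L_{n-i,N-i}(R_i)$ on $(\operatorname{range}V_i)^\perp$. The next response has density $f_{i+1}/f_i$, where*
$$f_i=c_i(\det T_i)^{(\nu-k-1)/2}(\det\Phi_i)^{\nu/2}\exp\big(-\tfrac12\operatorname{tr}(B_0-D_i)\big) \tag{5.3}$$
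*if $T_i\succ0$, and $f_i=0$ otherwise. The $c_i$ are constants, and $f_i$ depends only on $V_i$ and $B_0V_i$. The ratio $f_{i+1}/f_i$ is a probability density for every history with $f_i>0$.*
2. *We have $\mathbb E\,\alpha_i^{-1}\le1$ for $i\le m$, and $\mathbb E\sqrt{\det\Phi_m}\le Ce^{gm}$.*

*Proof.* Given $B_{22}$, the columns of $B_{21}$ are independent $N(0,B_{22})$ vectors, whatever the value of $N$. If $N$ were $n-k$, the law of $B_0$ would be $\mathcal W_n(n-k)$. By (F3), $\mathcal L_{n,N}(E)$ therefore has density proportional to $(\det B_{22})^{\nu/2}$ with respect to $\mathcal W_n(n-k)$.

Write $B_0=F^\top F$, where $F$ has $n-k$ rows. Then
$$\det B_{22}=\det(B_0+EE^\top)=\det[F^\top,E]^2 .$$
Block elimination in the last determinant gives
$$\det B_{22}=\det T_i\,\det\Phi_i\,\det(D_i+\bar R_i\bar R_i^\top). \tag{5.4}$$
Here $\bar R_i$ is an orthonormal basis for $\operatorname{range}R_i$, and the last determinant is taken on $(\operatorname{range}V_i)^\perp$.

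Fix $v_1$. Under $\mathcal W_n(n-k)$, (F3) shows that the response has density proportional to
$$\alpha_1^{-(k+1)/2}\exp\big(-\|B_0v_1\|^2/(2\alpha_1)\big),$$
and that $D_1$ is independent of it, with law $\mathcal W_{n-1}(n-k-1)$. Multiply by the $(\nu/2)$th power of (5.4). The last factor has constant conditional mean by rotation invariance, and it changes the law of $D_1$ into $\mathcal L_{n-1,N-1}(R_1)$. The other factors give $f_1$. The pair $(D_{i+1},R_{i+1})$ is obtained from $(D_i,R_i)$ by a step of the same kind, with the same $\nu$. The first assertion follows by induction.

In particular, the last factor in (5.4) is independent of the responses and is the determinant of a $\mathcal W_{n-k-i}(N-i)$ matrix. Taking expectations in (5.4), we obtain an identity that holds for every algorithm:
$$\mathbb E\,[\det T_m\det\Phi_m]=N(N-1)\cdots(N-m+1)\le N^m. \tag{5.5}$$

Next, partition a unit vector as $v=(v',v'')$, with $v'\in\mathbb R^k$. Given $\Xi_2$, the quantity
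$$v^\top B_0v=\|\Pi\Xi_1v'+\Xi_2v''\|^2$$
is the squared norm of a Gaussian vector in dimension $n-k$. This vector has covariance $\|v'\|^2I$, and its mean has length distributed as $\|v''\|\chi_N$. The squared norm is stochastically increasing in that length. Replacing $\chi_N$ by $\chi_{n-k}$ would give exactly $\chi^2_{n-k}$. Hence $v^\top B_0v$ stochastically dominates $\chi^2_{n-k}$.

Applying this to $D_{i-1}$ shows that the conditional mean of $1/\alpha_i$ is at most $1/(n-k-m-1)\le1$. By (5.5) and the Cauchy–Schwarz inequality,
$$\mathbb E\sqrt{\det\Phi_m}\le\Big(\frac N{n-k-m-1}\Big)^{m/2}\le Ce^{gm}.$$
The last step uses $m\le\sqrt n$, $k+m+1\le2\sqrt n$ and $N\le e^{2g}(\sqrt n+5)^2$. ∎

### 5.2. The hard instance

Let $L=\omega^c$, where $c$ is a sufficiently large absolute constant. In particular, we take $L\ge\max\{10k^2,\,2\mu_+,\,\nu+k+1,\,1/a\}$. We choose $C_0\ge10c$, so that $\delta\le L^{-10}$. Put
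$$\eta=L^2\delta,\qquad\sigma=L^4\eta,\qquad\theta=\frac1{\sigma L^4}=\frac1{L^{10}\delta}\ge1 .$$

Let $Z$ be a $k\times(k-1)$ Gaussian matrix, independent of $\Xi$. Let $\Omega=ZZ^\top$, with unit null vector $u$; if $k=1$, then $\Omega=0$. Define
$$\Delta=\eta I+\sigma\Omega,\qquad B=B_0+E\Delta E^\top,\qquad S=B/\mu_+,\qquad b=Ee_1 .$$

Fix a deterministic algorithm that queries $B$. Given $\Omega$, it is also a deterministic algorithm that queries $B_0$, so Lemma 5.1 applies. The matrices $\Theta_i$ and $\Phi_i$ always refer to $B_0$.

**Lemma 5.2.** *There is an event $\mathcal G$ of probability at least $0.98$ on which $S\in\mathcal C$, $\Delta\preceq I$, and*
$$\Phi_i\preceq L(I+\Theta_i),\qquad I+\Theta_i\preceq L(I+\Theta_{i-1})\qquad(1\le i\le m), \tag{5.6}$$
$$\det(I+\Theta_m)\le L^ke^{2gm}. \tag{5.7}$$
*On this event, the nonzero eigenvalues of $\Omega$ lie in $[1/L,L]$, and $(u^\top e_1)^2\ge1/L$.*

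*Proof.* The statements about $\Omega$ hold with probability at least $0.99$, by (F1), (F2) and the uniform distribution of the direction of $u$. They give $\eta I\preceq\Delta\preceq I$.

By (F1), the spectrum of $\Xi^\top\Xi$ lies in $[\mu_-,\mu_+]$ with probability at least $0.999$. Assume this. Then $\Xi^\top\Xi=B_0+E\Sigma E^\top$, where the Schur complement $\Sigma$ also has its spectrum in $[\mu_-,\mu_+]$. Hence
$$(\eta/\mu_+)\,\Xi^\top\Xi\preceq B\preceq\Xi^\top\Xi ,$$
and the spectrum of $S$ lies in $[\delta,1]$. Interlacing with $B_{22}$ gives $\lambda_{k+1}(B)\ge\mu_-$, so $S\in\mathcal C$. Likewise, the nonzero eigenvalues of $B_0$ lie in $[\mu_-,\mu_+]$.

For $z\in\mathbb R^k$, let $x=V_iT_i^{-1}V_i^\top Ez$. Then
$$R_iz=Ez-B_0x,\qquad\mu_-\,z^\top\Theta_iz\le\|B_0x\|^2\le\mu_+\,z^\top\Theta_iz .$$
This gives $\Phi_i\preceq2\mu_+(I+\Theta_i)$.

For the reverse comparison, let $X_0$ be the basis of $\ker B_0$ with $E^\top X_0=I$. Since $\mu_-X_0^\top X_0\preceq X_0^\top\Xi^\top\Xi X_0=\Sigma$, we have $\|X_0\|^2\le1/a$. Now $z=X_0^\top R_iz$, so $\|z\|^2\le\|R_iz\|^2/a$ and $\|B_0x\|^2\le4\|R_iz\|^2/a$. Therefore
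$$I+\Theta_i\preceq(5/a)\,\Phi_i .$$

By Lemma 5.1 and Markov's inequality, with probability at least $0.998$ we have $\min_i\alpha_i\ge1/(1000m)$ and $\det\Phi_m\le Ce^{2gm}$. The first bound and (5.1) complete the proof of (5.6). The second gives (5.7). ∎

### 5.3. Simulating the algorithm with products by $\Omega$

We introduce an observer who watches the responses and occasionally asks for a product with $\Omega$. The purpose is to show that the algorithm learns essentially no more about $\Omega$ than these products reveal.

At *stage* $j$, the observer knows $\Omega W_j$ for orthonormal columns $W_j=[w_1,\dots,w_j]$. Initially $j=0$. Put
$$\hat\Delta_j=\eta I+\sigma\,\Omega W_j(W_j^\top\Omega W_j)^\dagger W_j^\top\Omega,\qquad\Delta_j'=\Delta-\hat\Delta_j,\qquad\mathcal N_j=(\operatorname{range}W_j)^\perp .$$
The observer knows $\hat\Delta_j$. The remainder satisfies $0\preceq\Delta'_j\preceq\sigma\Omega$ and has its range in $\mathcal N_j$. By subtracting $E\hat\Delta_jE^\top V_i$ from the responses and using (5.2), the observer can compute
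$$\Theta_i^{(j)}=\Theta_i(I+\Delta'_j\Theta_i)^{-1}\preceq\Theta_i .$$

After each response, the observer repeats the following step for as long as the compression of $\Theta_i^{(j)}$ to $\mathcal N_j$ has an eigenvalue greater than $\theta$.

> Let $w_{j+1}\in\mathcal N_j$ be a corresponding unit eigenvector. If $j+1=k$, *stop*. Otherwise ask for $\Omega w_{j+1}$ and pass to stage $j+1$.

Let $t$ be the number of responses seen when the observer stops. If it never stops, put $t=m$ and complete the $w_j$ to an orthonormal basis by a fixed rule.

**Lemma 5.3.**

1. *On $\mathcal G$, we have $w_k^\top\Theta_tw_k\le3L\theta$. If the observer stops, then $\det\Theta_t\ge(\theta/k)^k$.*
2. *The probability that $\mathcal G$ holds and $(u^\top w_k)^2<1/L$ is at most $0.02$.*

*Proof.* Let $\mathcal G'\supseteq\mathcal G$ be the event that $\|\Omega\|\le L$ and that (5.6) holds for $i\le t$. It is determined by $\Omega$ and the first $t$ responses.

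Let bars denote compression to $\mathcal N_j$. Since $\Delta'_j$ is supported on $\mathcal N_j$, on $\mathcal G'$ we have
$$\bar\Theta^{(j)}_i=\bar\Theta_i(I+\bar\Delta'_j\bar\Theta_i)^{-1}\succeq\bar\Theta_i(I+\sigma L\bar\Theta_i)^{-1}.$$
Whenever the observer waits for a response, the left side has norm at most $\theta$. Since $\sigma L\theta\le\frac12$, this gives $\|\bar\Theta_i\|\le2\theta$. Now use (5.6) and the fact that the spaces $\mathcal N_j$ decrease. For every pair $(i,j)$ that the observer passes through,
$$\|I+\bar\Theta_i\|\le L(1+2\theta)\le3L\theta. \tag{5.8}$$
This proves the bound on $w_k^\top\Theta_tw_k$.

Suppose the observer stops. Let $M_j\preceq\Theta_t$ be the matrix from which $w_j$ was selected, and put
$$h_j=M_jw_j/(w_j^\top M_jw_j)^{1/2}.$$
Then $h_jh_j^\top\preceq\Theta_t$ and $w_j^\top h_j\ge\sqrt\theta$. Also $w_l^\top h_j=0$ for $l>j$, because $w_j$ is an eigenvector of the compression. Thus $[h_1,\dots,h_k]$ is triangular in the basis $w_1,\dots,w_k$. Since $k\Theta_t\succeq\sum_jh_jh_j^\top$, the determinant bound follows.

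For the second assertion we change the measure. For a symmetric $k\times k$ matrix $M$, let $\ell_i(M)$ be the function (5.3) evaluated at $V_i$ and at the responses minus $EME^\top V_i$. Under the true law $\mathbb P$, given $\Omega$ and the past, the $i$th response has density $\ell_i(\Delta)/\ell_{i-1}(\Delta)$.

Define a second law $\mathbb Q$ by drawing this response from $\ell_i(\hat\Delta_j)/\ell_{i-1}(\hat\Delta_j)$ instead, where $j$ is the current stage. If $\ell_i(\hat\Delta_j)$ vanishes on entering a stage, the observer abandons the run and completes the basis by the fixed rule. By (5.2), this almost surely does not happen under $\mathbb P$.

Put $\rho_{ij}=\ell_i(\Delta)/\ell_i(\hat\Delta_j)$ and $J=(I+\Delta'_j\Theta_i)^{-1}$. From (5.2) and (5.3),
$$\log\rho_{ij}=\frac{\nu+k+1}2\log\det(I+\Delta'_j\Theta_i)+\frac12\operatorname{tr}\Delta'_j-\frac12\operatorname{tr}(\Phi_iJ\Delta'_j).$$
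On $\mathcal G'$, (5.6) and (5.8) give, for every pair $(i,j)$ passed through,
$$|\log\rho_{ij}|\le L\operatorname{tr}\big(\Delta'_j(I+\Theta_i)\big)\le3k\sigma\theta L^3=3k/L .$$
The likelihood ratio of $\mathbb P$ to $\mathbb Q$ up to time $t$ telescopes within each stage. It is therefore a product of at most $2k$ factors $\rho_{ij}^{\pm1}$. On $\mathcal G'$ it is at most $\exp(6k^2/L)\le2$.

Under $\mathbb Q$, the observer can generate the responses itself. So $w_1,\dots,w_{k-1}$ are the queries of a randomized algorithm that sees $\Omega\sim\mathcal W_k(k-1)$ only through those products. By (F3), the pivots of $W_{k-1}^\top\Omega W_{k-1}$ have laws $\chi^2_{k-1},\dots,\chi^2_1$. Moreover,
$$\det(W_{k-1}^\top\Omega W_{k-1})=(u^\top w_k)^2\det(Z^\top Z),$$
and $\det(Z^\top Z)$ is a product of variables $\chi^2_k,\dots,\chi^2_2$. Hence
$$\mathbb E_{\mathbb Q}\log\frac1{(u^\top w_k)^2}=\mathbb E\log\chi_k^2-\mathbb E\log\chi^2_1\le\log k+2 .$$
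The logarithm on the left is nonnegative. For large $c$, Markov's inequality gives $\mathbb Q\big((u^\top w_k)^2<1/L\big)\le0.01$. The bound on the likelihood ratio completes the proof. ∎

### 5.4. Estimation of the number of products

**Theorem 5.4.** *We have*
$$g\,m_{\rm rand}\ge\frac k2\log\frac1\delta+\log\frac1\varepsilon-Ck\log\omega .$$

*Proof.* Suppose a randomized algorithm succeeds with probability at least $2/3$ on every input from $\mathcal C$. By fixing its random choices, we obtain a deterministic algorithm that succeeds on the instance of section 5.2 with probability greater than $0.6$. By Lemmas 5.2 and 5.3, there is an outcome on which it succeeds, $\mathcal G$ holds, and $(u^\top w_k)^2\ge1/L$. Fix this outcome.

Let $\mathcal E_i$ be the squared $B$-norm distance from $B^{-1}b$ to $\operatorname{range}V_i$. Since $E^\top B^{-1}E=\Delta^{-1}$, (5.2) gives
$$\mathcal E_i=e_1^\top\big(\Delta^{-1}-\Theta_i(I+\Delta\Theta_i)^{-1}\big)e_1=z_\star^\top(\Delta^{-1}+\Theta_i)^{-1}z_\star,\qquad z_\star=\Delta^{-1}e_1. \tag{5.9}$$
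In particular, $\mathcal E_0\ge(u^\top e_1)^2/\eta\ge1/(L\eta)$. Success means that $\mathcal E_m\le\varepsilon^2\mathcal E_0$.

We first show that little progress has been made at time $t$. Let $x\in\operatorname{range}V_t$ with $\|x\|_B=1$, and write $z=E^\top x=(u^\top z)u+z'$. Then $x^\top B_0x\le1$ and $\sigma z^\top\Omega z\le1$, so
$$(w_k^\top z)^2\le w_k^\top\Theta_tw_k\le3L\theta\le1/\sigma,\qquad\|z'\|^2\le L/\sigma .$$
It follows that $|u^\top z|\le\sqrt L\,(|w_k^\top z|+\|z'\|)\le2L/\sqrt\sigma$, and hence $\|z\|^2\le5L^2/\sigma$. Therefore
$$\mathcal E_0-\mathcal E_t=\max_x\,(b^\top x)^2\le\frac{5L^2}\sigma=\frac5{L^2\eta}\le\frac{\mathcal E_0}2 .$$
Since $\varepsilon\le\frac12$, we must have $t<m$. So the observer stopped, and $\det\Theta_t\ge(\theta/k)^k$.

We now account for the remaining reduction in the error. We have $\Theta_m\succeq\Theta_t$ and $\Delta^{-1}\succeq I$, and we claim that
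$$\frac{\det(I+\Theta_m)}{\det(I+\Theta_t)}\ge\frac{\det(\Delta^{-1}+\Theta_m)}{\det(\Delta^{-1}+\Theta_t)}\ge\frac{\mathcal E_t}{\mathcal E_m}\ge\frac1{2\varepsilon^2}.$$
The first inequality holds because $\det(M+P)/\det M$ decreases in $M\succ0$ for fixed $P\succeq0$. The second follows from (5.9), because $M_2\succeq M_1\succ0$ implies $M_2\preceq(\det M_2/\det M_1)M_1$.

Combining these bounds with (5.7),
$$L^ke^{2gm}\ge\frac1{2\varepsilon^2}\Big(\frac1{kL^{10}\delta}\Big)^k .$$
Taking logarithms proves the theorem. ∎

Theorems 3.2, 4.2 and 5.4 together give (1.2).

Theorem 5.4 also bounds the set-up cost of any preconditioner, whether or not it is a low rank correction. If $\kappa(\mathcal PS)\le\kappa_0$, then $\lceil\sqrt{\kappa_0}\rceil$ PCG steps halve the error. Constructing such a $\mathcal P$ with probability $2/3$ from products with $S$ therefore takes at least
$$g^{-1}\Big(\frac k2\log\frac1\delta-Ck\log\omega\Big)-\lceil\sqrt{\kappa_0}\rceil$$
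products, where $\omega$ is evaluated at $\varepsilon=\frac12$.

## 6. Concluding comments

A two-level preconditioner can pay for itself on a single right-hand side. When $k$ eigenvalues lie far below the rest, the Nyström–Schur method halves the leading cost of dealing with them. A deterministic method gains nothing, and a Lanczos set-up obtains the saving for at most one eigenvalue. No method based on products with $S$ obtains more.

The results count products in exact arithmetic, and we have not optimized the constants in the lower-order terms. They do not predict a saving for the test problems of [1], whose small eigenvalues form large clusters without a wide gap. They also do not constrain methods that read the entries of the matrix, such as incomplete factorizations.

Our lower bound does not depend on $n$, whereas the upper bound contains $k\log n$. The randomized complexity is thus determined to leading order when $n=\delta^{-o(1)}$. Its exact dependence on the dimension when $n$ is a fixed power of $1/\delta$ remains open.
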